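# Asymptotic Normality of Recursive M-Estimators about a Random Trajectory, with Dependent Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the Robbins-Monro (RM) m-estimator with learning rate $1/(t+1)$ has mixed Gaussian fluctuations of order $t^{-1/2}$ about a random solution of its mean differential equation. The estimator may converge slowly, converge to a non-isolated zero, or not converge at all. We assume stationary ergodic data, a continuously differentiable measurement function satisfying moment bounds, and a mixingale condition that is locally uniform in the parameter. The conclusion holds on the event that the estimates approach a compact invariant set whose dynamical spectrum omits $-1/2$. For an equilibrium with nondegenerate noise, this spectral condition is also necessary. We apply the results to smooth nonlinear regressions and feedforward networks, allowing singular Hessians.

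## 1. INTRODUCTION

The RM algorithm looks for a zero of $\Psi(\theta)=E\psi(Z_t,\theta)$ by means of the recursion

$$\theta_{t+1}=\theta_t+a_t\psi(Z_t,\theta_t),\qquad a_t=(t+1)^{-1}.\tag{1.1}$$

Building on Kushner and Huang (1979), Kuan and White (1990) (KW) prove in their Theorem 2.4 that $\sqrt t(\theta_t-\theta^*)$ is asymptotically normal for stationary, weakly dependent data. They require that $\theta_t\to\theta^*$ almost surely, that $\theta^*$ be isolated, and that every eigenvalue of $H=\nabla\Psi(\theta^*)$ have real part below $-1/2$. These requirements are severe in neural network learning, where the criterion has many minima and the Hessian is often singular or nearly so.

Later work has relaxed them in part. Walk (1988) needs only an averaging property of the random Jacobians. Pelletier (1998) and Fort (2015) condition on the limit point. Borkar et al. (2025) treat general Markov noise, and Kong and Srikant (2026) and Cai, Qin and Zhang (2026) bound the error of the normal approximation. All of these concern a stable zero. Zhang (2016) allows eigenvalues with real part in $[-1/2,0)$; above $-1/2$ he obtains the leading term of the error, which is of larger order than $t^{-1/2}$. Dereich and Kassing (2023) treat averaged estimates near a stable manifold of minima.

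Two further lines of work are closest to ours. Benaïm (1996), Benaïm and Hirsch (1996) and Schreiber (1997) give conditions under which the estimates are shadowed by a single solution of $\dot x=\Psi(x)$, and Benaïm (2016) does so using a gap in the dynamical spectrum. These results give rates but no limit distribution. Gaussian fluctuations about a random centering are known for particular models with martingale noise, including cyclic urns (Müller and Neininger, 2018), elephant random walks (Kubota and Takei, 2019) and certain scalar nonlinear recursions (Maulik, Roy and Sadhukhan, 2024).

Our purpose is to remove convergence, isolation and stability from the normality theorem. We center $\theta_t$ at $x(\log t)$, where $x$ is a random solution of the differential equation, and ask only that the linearized flow on the limiting set have no growth rate equal to $-1/2$. Directions that contract faster than this accumulate past noise. The remaining directions accumulate future noise. Singular equilibria, manifolds of equilibria and limit cycles are all covered, and so is arbitrary bounded dynamics when the gain constant is small. We know of no such limit law in this generality, even for independent data.

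The extension has two costs. Outside the case studied by KW, the mixingale condition must hold uniformly near the limiting set. Also, the centering depends on the whole data sequence, so it is not a statistic.

Section 2 gives the general results. Sections 3 and 4 treat nonlinear regression and neural networks, and Section 5 concludes. Proofs are collected in the appendix.

## 2. ASYMPTOTIC PROPERTIES OF THE RM M-ESTIMATOR

Let $O\subset\mathbb R^k$ be open and let $\theta_0$ be arbitrary. The right side of (1.1) may be passed through any measurable projection device that leaves points of $O$ unchanged. We write $\theta(s)$ for the piecewise linear path with $\theta(\log t)=\theta_t$.

**ASSUMPTION B.1:** $\{Z_t,t\in\mathbb Z\}$ is a stationary ergodic sequence of random vectors that generates the underlying $\sigma$-field. We put $\mathcal F_t=\sigma(Z_j,j\le t)$.

**ASSUMPTION B.2:** $\psi$ is measurable, and $\psi(z,\cdot)$ is continuously differentiable on $O$. For each compact $B\subset O$, $\sup_B|\psi(Z_0,\cdot)|\in L_2$ and $\sup_B|\nabla\psi(Z_0,\cdot)|\in L_1$.

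**ASSUMPTION B.3:** For each compact $B\subset O$, $\sum_{m\ge1}m^{-1/2}\zeta_m<\infty$, where

$$\zeta_m=\Big\|\sup_{\theta\in B}\big|E(\psi(Z_m,\theta)\mid\mathcal F_0)-\Psi(\theta)\big|\Big\|_2 .$$

Conditional expectations are taken in $C(B)$, so they are continuous in $\theta$. Assumption B.3 holds for a locally uniform mixingale of size $-1/2$, the size that KW use for consistency. Lemma A.1 shows that

$$\Sigma(\theta)=\sum_{j\in\mathbb Z}\operatorname{cov}(\psi(Z_0,\theta),\psi(Z_j,\theta))$$

converges absolutely and is continuous. Let $\Phi_s$ be the flow of $\dot x=\Psi(x)$.

**DEFINITION 2.1:** A compact set $\Lambda\subset O$ with $\Phi_s(\Lambda)=\Lambda$ for all $s$ is *nonresonant* if there are constants $K,\eta>0$ and projections $\Pi(p)$, continuous in $p\in\Lambda$, such that for all $p\in\Lambda$ and $s\ge0$, with $\bar\Pi=I-\Pi$,

$$D\Phi_s(p)\Pi(p)=\Pi(\Phi_sp)D\Phi_s(p),$$
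$$|D\Phi_s(p)\Pi(p)|\le Ke^{-(1/2+\eta)s},\qquad |D\Phi_{-s}(p)\bar\Pi(p)|\le Ke^{(1/2-\eta)s}.$$

This says that $-1/2$ is outside the spectrum of Sacker and Sell (1978). Either projection may vanish. A compact set of equilibria is nonresonant if no Jacobian on it has an eigenvalue with real part $-1/2$. A periodic orbit is nonresonant if no Floquet exponent has that real part. For a single equilibrium or periodic orbit, replacing $\psi$ by $c\psi$ therefore gives nonresonance for all but at most $k$ values of $c>0$.

To describe the limit, put $J_p(v)=e^{v/2}D\Phi_v(p)$ and

$$G_p(v,w)=\begin{cases}J_p(v)\Pi(p)J_p(w)^{-1},&w\le v,\\ -J_p(v)\bar\Pi(p)J_p(w)^{-1},&w>v.\end{cases}$$

Then $|G_p(v,w)|\le Ke^{-\eta|v-w|}$. With $W$ a two-sided standard Wiener process, define

$$\mathcal U_p(v)=\int_{-\infty}^{\infty}G_p(v,w)\,\Sigma(\Phi_wp)^{1/2}\,dW(w),\qquad F(p)=\operatorname{var}\,\mathcal U_p(0).\tag{2.1}$$

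This Gaussian process solves $d\mathcal U=(\nabla\Psi(\Phi_vp)+I/2)\mathcal U\,dv+\Sigma(\Phi_vp)^{1/2}dW$, with an initial value that may depend on the future of $W$. Let $p(s)$ be a measurable choice of a point of $\Lambda$ nearest to $\theta(s)$. Our main result is the following.

**THEOREM 2.2:** Suppose Assumptions B.1–B.3 hold and $\Lambda$ is nonresonant. Let $\mathcal E=\{\operatorname{dist}(\theta_t,\Lambda)\to0\}$. There is a random path $x$, solving $\dot x=\Psi(x)$ for all large $s$ a.s. on $\mathcal E$, for which

$$U(s)=e^{s/2}\big(\theta(s)-x(s)\big)$$

has the following properties as $s\to\infty$.

(a) On $\mathcal E$, $U(s)$ is bounded in probability, and $U(s)=o(s^{1/2+\epsilon})$ a.s. for every $\epsilon>0$.

(b) Almost surely on $\mathcal E$, every solution $\tilde x$ with $\theta(s)-\tilde x(s)=O(se^{-s/2})$ satisfies $\tilde x(s)-x(s)=o(e^{-s/2})$.

(c) Let $S>0$, let $A\subset\mathcal E$ be an event, and let $g$ be bounded and uniformly continuous on $\Lambda\times C[0,S]$. With $\bar g(p)=Eg(p,\mathcal U_p)$,

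$$E\big[1_A\{g(p(s),U(s+\cdot))-\bar g(p(s))\}\big]\to0 .$$

(d) If $\Sigma$ is positive definite on $\Lambda$, then so is $F$. In that case, conditionally on any $A\subset\mathcal E$ with $P(A)>0$,

$$F(p(\log t))^{-1/2}\sqrt t\,\big(\theta_t-x(\log t)\big)\xrightarrow{d}N(0,I).$$

(e) If $\Lambda=\{\theta^*\}$ and $\Pi=I$, we may take $x\equiv\theta^*$. Assumption B.3 and the $L_2$ bound in B.2 are then needed only for $B=\{\theta^*\}$.

Part (b) shows that the centering is unique to the order that matters. Part (e) is the classical case and is close to Walk (1988). For ergodic data it contains the limit theorem of KW, with second moments of $\psi(Z_0,\theta^*)$ in place of sixth moments and $\sum m^{-1/2}\zeta_m<\infty$ in place of $\sum\zeta_m^{1/2}<\infty$.

For an example without convergence, take $\psi(z,\theta)=\kappa(1-|\theta|^2)\theta+\theta^\perp+z$ in the plane, where $\kappa>0$ and $\theta^\perp$ is $\theta$ rotated by a right angle. Let the data satisfy our assumptions with mean zero and $\Sigma=I$. The unit circle is a limit cycle with Floquet exponents $0$ and $-2\kappa$. For $\kappa\ne1/4$ the theorem applies, and $F(p)$ has tangential variance $1$ and radial variance $1/|4\kappa-1|$.

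At an equilibrium with nondegenerate noise, the spectral condition cannot be weakened.

**THEOREM 2.3:** Suppose Assumptions B.1–B.3 hold and $\theta^*\in O$ is a zero of $\Psi$. Suppose $\nabla\Psi(\theta^*)$ has an eigenvalue with real part $-1/2$ and a corresponding left eigenvector $u$ with $u^*\Sigma(\theta^*)u>0$. Let $A\subset\{\theta_t\to\theta^*\}$ have positive probability. Then there is no random path $x$, solving $\dot x=\Psi(x)$ for large $s$ on $A$, for which $e^{s/2}(\theta(s)-x(s))$ is bounded in probability on $A$.

When the estimates converge, the limit point need not be specified in advance.

**COROLLARY 2.4:** Suppose Assumptions B.1–B.3 hold. Let $\mathcal E^*$ be the event that $\theta_t$ converges to a zero $\theta_\infty\in O$ of $\Psi$ at which $H=\nabla\Psi(\theta_\infty)$ has no eigenvalue with real part $-1/2$.

(a) There is a random solution $x$ such that, stably on $\mathcal E^*$, $\sqrt t(\theta_t-x(\log t))$ converges to the mixed normal law $N(0,F)$, where

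$$F=\int_0^\infty\big[e^{\bar Hw}\Pi\Sigma\Pi'e^{\bar H'w}+e^{-\bar Hw}\bar\Pi\Sigma\bar\Pi'e^{-\bar H'w}\big]dw .$$

Here $\bar H=H+I/2$, $\Sigma=\Sigma(\theta_\infty)$, and $\Pi$ is the spectral projection for the eigenvalues of $H$ with real part below $-1/2$.

(b) Suppose $H=-M\operatorname{diag}(\lambda_i)M'$ with $M$ orthogonal. Then $(M'FM)_{ij}=(M'\Sigma M)_{ij}/|\lambda_i+\lambda_j-1|$ if $\lambda_i$ and $\lambda_j$ lie on the same side of $1/2$, and $(M'FM)_{ij}=0$ otherwise.

(c) Suppose the zeros of $\Psi$ near $\theta_\infty$ form a $C^1$ manifold of dimension $d$, and $H$ has $k-d$ eigenvalues with real part below $-1/2$. Then $x(\log t)$ may be replaced by $\theta_\infty$.

Stable convergence means convergence in distribution conditionally on each subevent of positive probability. For small gains, no information about the dynamics is needed.

**COROLLARY 2.5:** Suppose Assumptions B.1–B.3 hold, $B\subset O$ is compact and $\sup_B|\nabla\Psi|<1/2$. Let $\Lambda$ be the largest invariant subset of $B$. Then the conclusions (a)–(d) of Theorem 2.2 hold, with $\Pi=0$, on the event that $\theta_t\in B$ for all large $t$.

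The uniformity in Assumption B.3 can be obtained either from smoothness or from absolute regularity.

**PROPOSITION 2.6:** Given B.1 and B.2, Assumption B.3 holds if either of the following holds for every compact $B\subset O$.

(a) $\psi(z,\cdot)$ is of class $C^\ell$, where $\ell=\lfloor k/2\rfloor+1$. For $|\alpha|\le\ell$, $\sup_B|\partial^\alpha\psi(Z_0,\cdot)|\in L_2$ and

$$\sum_m m^{-1/2}\sup_{\theta\in B}\|E(\partial^\alpha\psi(Z_m,\theta)\mid\mathcal F_0)-\partial^\alpha\Psi(\theta)\|_2<\infty .$$

(b) For some $r>2$, $\sup_B|\psi(Z_0,\cdot)|\in L_r$ and $\sum_m m^{-1/2}\beta_m^{1/2-1/r}<\infty$. Here $\beta_m$ is the coefficient of absolute regularity between $\mathcal F_0$ and $Z_m$.

## 3. RECURSIVE NONLINEAR LEAST SQUARES ESTIMATION

Let $Z_t=(Y_t,X_t)$, let $f(X_t,\delta)$ be a possibly misspecified model for $Y_t$, and put $Q(\delta)=\frac12E[Y_t-f(X_t,\delta)]^2$. With $f_t=f(X_t,\delta_t)$, the simple algorithm with gain constant $c>0$ is

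$$\delta_{t+1}=\delta_t+ca_t\nabla f_t\,(Y_t-f_t).\tag{3.1}$$

The stochastic Newton algorithm, on the set where $\Gamma$ is positive definite, is

$$\Gamma_{t+1}=\Gamma_t+a_t(\nabla f_t\nabla f_t'-\Gamma_t),\qquad\delta_{t+1}=\delta_t+a_t\Gamma_t^{-1}\nabla f_t\,(Y_t-f_t).\tag{3.2}$$

A sequence has *size* $-b$ if it is $O(m^{-b-\epsilon})$ for some $\epsilon>0$.

**ASSUMPTION C.1:** $Z_t$ is a fixed measurable function of $(V_t,V_{t-1},\dots)$, where $\{V_t\}$ is stationary. For some $r\ge4$, $\{V_t\}$ is $\alpha$-mixing of size $-r/(r-2)$ or $\phi$-mixing of size $-r/(2r-2)$. Further, $X_t$ is bounded, $Y_t\in L_r$, and $\nu_m=\|Z_0-E(Z_0\mid V_{-m},\dots,V_m)\|_2$ has size $-1$.

**ASSUMPTION C.2:** $f$ is infinitely differentiable in both arguments.

**COROLLARY 3.1:** Under C.1 and C.2, both algorithms satisfy B.1–B.3, so the results of Section 2 apply. In particular, Corollary 2.4 holds on the event that the estimates converge to a zero of the mean field in $O$ and:

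(a) for (3.1), $1/(2c)$ is not an eigenvalue of $\nabla^2Q(\delta_\infty)$;

(b) for (3.2), $1/2$ is not an eigenvalue of $\Gamma_\infty^{-1}\nabla^2Q(\delta_\infty)$.

The moment and memory conditions in C.1 are those that KW use for consistency. For normality they need $r\ge8$ and $\nu_m$ of size $-8$, though fewer derivatives of $f$. They also need every eigenvalue in (a) or (b) to exceed the critical value. For (3.2) this can fail under misspecification, because $\Gamma_\infty$ then need not equal the Hessian.

## 4. NEURAL NETWORK LEARNING

Consider the single hidden layer network

$$f(x,\delta)=\beta_0+\sum_{j=1}^q\beta_j\,\sigma(\gamma_{j0}+x'\gamma_j),$$

for which (3.1) is back-propagation. If a minimizer of $Q$ has $\beta_q=0$, the input weights of that unit are unidentified and the Hessian is singular. No choice of $c$ then meets the eigenvalue condition of KW.

**COROLLARY 4.1:** Suppose C.1 holds and $\sigma$ is infinitely differentiable. Then Corollary 3.1 applies.

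Suppose in addition that $\sigma$ is real analytic, $B\subset O$ is compact, and $c\sup_B|\nabla^2Q|<1/2$. Then, a.s. on the event that the back-propagation weights eventually stay in $B$, they converge to a critical point $\delta_\infty$ of $Q$. On this event there is a random solution of $\dot x=-c\nabla Q(x)$ such that $\sqrt t(\delta_t-x(\log t))$ converges stably to $N(0,F)$, where

$$(M'FM)_{ij}=\frac{c^2(M'\Sigma_0M)_{ij}}{1-c(\lambda_i+\lambda_j)} .$$

Here $\nabla^2Q(\delta_\infty)=M\operatorname{diag}(\lambda_i)M'$ with $M$ orthogonal, and $\Sigma_0$ is the long-run covariance of $\nabla f\,(Y-f)$ at $\delta_\infty$.

The logistic and hyperbolic tangent functions qualify. Convergence of stochastic gradient methods for analytic criteria is due to Tadić (2015). Corollary 4.1 adds a limit distribution, with no restriction on the rank of the Hessian or the shape of the critical set.

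## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Under Assumptions B.1–B.3, the RM m-estimator with harmonic learning rate is asymptotically mixed normal about a solution of its mean equation whenever it approaches a nonresonant set. The usual theorem is the case in which that solution is constant.

Several questions remain. We have not treated heterogeneous data or limits on the boundary of the parameter set. We have proved necessity of nonresonance only at equilibria, and we have not identified the correct normalization in the resonant case. It would also be useful to estimate the centering trajectory well enough to construct confidence sets.

## MATHEMATICAL APPENDIX

Multiply $\psi$ by a smooth function of $\theta$ that has compact support in $O$ and equals one near $\Lambda$. Assumptions B.1–B.3 then hold with suprema over $\mathbb R^k$, and the flow is complete. The ergodic theorem gives $a_t\sup_\theta|\psi(Z_t,\theta)|\to0$ a.s. Hence, on $\mathcal E$, (1.1) holds for the new $\psi$, without projection, for all large $t$. Put

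$$h_t=\sup|\nabla\psi(Z_t,\cdot)|+\sup|\nabla\Psi|,\qquad \bar h=Eh_t.$$

Constants $C$ are nonrandom. Measurable choices of nearest points are understood.

Fix $T>0$. The *window* at $n$ consists of the dates $n\le t\le\lceil ne^T\rceil$. Given an $\mathcal F_{n-1}$-measurable starting point $p_n$, put

$$y_t=\Phi_{\log(t/n)}(p_n),\qquad\xi_t=\psi(Z_t,y_t)-\Psi(y_t).$$

Let $N_n$ be piecewise linear with $N_n(\log(m/n))=\sqrt n\sum_{t=n}^{m-1}a_t\xi_t$. Let $N_n^*$ be the maximum of $|N_n|$ over the window.

We use the following consequence of the ergodic theorem. Let $Y_t(\cdot)$ be a stationary ergodic sequence of continuous functions with a common compact support and $E\sup|Y_0|<\infty$. For $b_t=a_t$ or $b_t=na_t^2$, almost surely and uniformly in the starting point,

$$\max_m\Big|\sum_{t=n}^{m-1}b_t\big[Y_t(y_t)-(EY_0)(y_t)\big]\Big|\to0,\tag{a.1}$$

where $m$ ranges over the window. To see this, cut the window into finitely many blocks and freeze $y_t$ and $b_t$ on each. The frozen sums vanish by the ergodic theorem in the space of continuous functions. The paths $y$ are uniformly Lipschitz in $\log t$. The freezing error is therefore small for a fine partition, by the ergodic theorem applied to $\sup|Y_t|$ and to the modulus of continuity of $Y_t$.

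The first lemma adapts the arguments of McLeish (1975) and Hannan (1979) to a random path.

**LEMMA A.1:**

(a) The series defining $\Sigma$ converges absolutely, and $\Sigma$ is continuous.

(b) For $n\le m_1<m_2$,

$$\Big\|\max_{m_1\le m\le m_2}\Big|\sum_{t=m_1}^{m-1}a_t\xi_t\Big|\Big\|_2\le C\sqrt{m_2-m_1}/n .$$

In particular, $\sup_n\|N_n^*\|_2\le C$.

(c) Let $\mu_p$ be the law on $C[0,T]$ of $\int_0^{\cdot}e^{-w/2}\Sigma(\Phi_wp)^{1/2}dW(w)$. The bounded Lipschitz distance between $\mu_{p_n}$ and the conditional law of $N_n$ given $\mathcal F_{n-1}$ tends to zero in probability.

**PROOF:** The sequence $\zeta_m$ is nonincreasing, so $\sum_j2^{j/2}\zeta_{2^j}<\infty$. Write $\mathcal P_i=E(\cdot\mid\mathcal F_i)-E(\cdot\mid\mathcal F_{i-1})$ and $D_{i,l}(\theta)=\mathcal P_i\psi(Z_{i+l},\theta)$.

(a) By orthogonality and stationarity, $\sum_{l\ge m}\|D_{0,l}(\theta)\|_2^2\le\zeta_m^2$. The Cauchy-Schwarz inequality on dyadic blocks shows that $\sum_l\|D_{0,l}(\theta)\|_2$ converges uniformly in $\theta$. Since $\psi(Z_t,\theta)-\Psi(\theta)=\sum_lD_{t-l,l}(\theta)$ in $L_2$, the covariances are absolutely summable. Their sum is the uniform limit of the continuous functions

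$$\Sigma_L(\theta)=E\,d_0(\theta)d_0(\theta)',\qquad d_i=\sum_{l<L}D_{i,l}.$$

(b) Because $y_t$ is $\mathcal F_{n-1}$-measurable, $\|E(\xi_t\mid\mathcal F_i)\|_2\le\zeta_{t-i}$ for $n-1\le i\le t$. Decompose

$$\xi_t=E(\xi_t\mid\mathcal F_{m_1-1})+\sum_{l=0}^{t-m_1}\mathcal P_{t-l}\xi_t ,$$

and put $M=m_2-m_1$. The first terms contribute at most $n^{-1}\sum_{i=1}^M\zeta_i$. This is at most $C\sqrt M/n$, and it is $o(\sqrt M)/n$ as $M\to\infty$.

For each fixed $l$, the second terms sum to a martingale. By the Doob and Cauchy-Schwarz inequalities, the lags $2^j\le l<2^{j+1}$ together contribute at most $2\cdot2^{j/2}\zeta_{2^j}\sqrt M/n$. The lag $l=0$ contributes at most $2\zeta_0\sqrt M/n$. Summing over $j$ proves (b).

(c) Starting points outside the support of $\psi$ give $N_n=0$, so we may assume that $p_n$ lies in a compact set. Take $m_1=n$ above, and let $L$ be a power of two. The conditional means and the lags $l\ge L$ contribute at most $\epsilon_L+o(1)$ to the $L_2$ norm of $N_n^*$, where $\epsilon_L\to0$.

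For $l<L$ and $i\ge n$ we have $\mathcal P_i\xi_{i+l}=D_{i,l}(y_{i+l})$. Replace $a_{i+l}D_{i,l}(y_{i+l})$ by $a_iD_{i,l}(y_i)$. The differences are martingale differences whose $L_2$ norms are uniformly $o(1/n)$, by dominated convergence. Their effect on $N_n$ is thus $o_P(1)$. Adjusting the range of $i$ changes at most $L$ terms for each lag. This is also negligible, since square integrability and stationarity give

$$n^{-1/2}\max_i\sup_\theta|D_{i,l}(\theta)|\to0\quad\text{in }L_2 .$$

We are left with the martingale $\sqrt n\sum_i a_id_i(y_i)$. Its largest jump tends to zero in $L_2$. By (a.1), its quadratic variation differs uniformly by $o(1)$ from $\int_0^ve^{-w}\Sigma_L(\Phi_wp_n)\,dw$.

We apply Theorem 7.1.4 of Ethier and Kurtz (1986). It states that martingales whose largest jumps vanish in $L_1$, and whose quadratic variations converge in probability to a continuous nonrandom function, converge weakly to the Gaussian process with independent increments and that covariance.

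Every subsequence has a further subsequence along which the two estimates above hold, almost surely, under the conditional laws given $\mathcal F_{n-1}$. Fix such an outcome, and apply the theorem along any subsequence on which $p_n$ converges. This proves the assertion for the martingale, with $\Sigma_L$ in place of $\Sigma$. Letting $L\to\infty$ proves (c). ∎

Let $\mathcal L_p(u,N)$ denote the solution $e$ of

$$e(v)=u+\int_0^v\nabla\Psi(\Phi_wp)e(w)\,dw+N(v).$$

Equivalently, $e(v)=D\Phi_v(p)\big[u+\int_0^vD\Phi_w(p)^{-1}dN(w)\big]$. Integration by parts shows that such integrals are Lipschitz functions of $N$ in the supremum norm.

**LEMMA A.2:** Put $e_n(v)=\sqrt n(\theta(\log n+v)-\Phi_v(p_n))$. The following hold on any event on which (1.1) is satisfied for all large $t$.

(a) Almost surely, for large $n$, $\sup_{v\le T}|e_n(v)|\le C(|e_n(0)|+N_n^*+1)$.

(b) If $e_n(0)=O_P(1)$, then $e_n=\mathcal L_{p_n}(e_n(0),N_n)+o_P(1)$ uniformly on $[0,T]$.

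**PROOF:** We have $y_{t+1}=y_t+a_t\Psi(y_t)+O(t^{-2})$. Hence $\Delta_t=\sqrt n(\theta_t-y_t)$ satisfies

$$\Delta_{t+1}=(I+a_tA_t)\Delta_t+\sqrt n\,a_t\xi_t+O(\sqrt n\,t^{-2}),\tag{a.2}$$

where $A_t=\int_0^1\nabla\psi(Z_t,y_t+u(\theta_t-y_t))\,du$. Now $|A_t|\le h_t$, and the sum of $a_th_t$ over the window tends to $\bar hT$ a.s. Gronwall's inequality gives (a) at the knots. Between knots, $e_n$ differs from the linear interpolant of $\Delta_t$ by $O(n^{-3/2})$.

For (b), part (a) gives $\Delta^*=\max|\Delta_t|=O_P(1)$, so $\max|\theta_t-y_t|=o_P(1)$. The ergodic theorem for the modulus of continuity of $\nabla\psi(Z_t,\cdot)$ yields

$$\sum a_t|A_t-\nabla\psi(Z_t,y_t)|=o_P(1).$$

Next consider the partial sums of $a_t[\nabla\psi(Z_t,y_t)-\nabla\Psi(y_t)]\Delta_t$. Cut the window into $J$ blocks of equal length in $\log t$. If $\Delta_t$ is frozen at the start of each block, these sums are uniformly $o_P(1)$ by (a.1).

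On each block, $\sum a_th_t=\bar hT/J+o(1)$. By (a.2), the oscillation of $\Delta_t$ on block $i$ is at most $(\bar hT/J+o(1))\Delta^*+\omega_i+o(1)$, where $\omega_i$ is the oscillation of $N_n$ there. Lemma A.1(b) gives $E\omega_i\le CJ^{-1/2}$ for large $n$. The freezing error is therefore at most

$$C\Big(\Delta^*/J+J^{-1}\sum_i\omega_i\Big)+o_P(1).$$

Letting $n\to\infty$ and then $J\to\infty$ shows that the partial sums are uniformly $o_P(1)$.

Finally, (a.2) gives $\sum a_t|\Delta_{t+1}-\Delta_t|=o_P(1)$, so $\sum a_t\nabla\Psi(y_t)\Delta_t$ may be replaced by the corresponding integral. Thus $e_n$ satisfies the equation defining $\mathcal L_{p_n}$ up to a uniform $o_P(1)$ error. Gronwall's inequality gives (b). ∎

**PROOF OF THEOREM 2.2:**

(a) We use the Green's function construction of shadowing orbits (cf. Palmer, 1984), with random weights. Choose an integer $q\ge2$ such that $T=\log q$ satisfies $Ke^{-\eta T}\le1/8$. Put

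$$f=\Phi_T,\qquad X_j=\theta_{q^j},\qquad\epsilon_j=X_{j+1}-f(X_j).$$

Let $R_j=1+N^*_{q^j}$, computed with starting point $X_j$, and let

$$b_j=\sum_{i\ge0}2^{-|j-i|}R_i .$$

By Lemma A.1(b), $\sup_j\|b_j\|_2<\infty$. The Borel-Cantelli lemma then gives $b_j=o(j^{1/2+\epsilon})$ a.s. By Lemma A.2(a), a.s. on $\mathcal E$ and for large $j$,

$$\sup_{v\le T}|\theta(jT+v)-\Phi_v(X_j)|\le C_0q^{-j/2}R_j.\tag{a.3}$$

In particular, $|\epsilon_j|\le C_0q^{-j/2}R_j\to0$.

Fix such an outcome. Let $\hat p_j=p(jT)$ and $\Pi_j=\Pi(\hat p_j)$, and define

$$L_j=\Pi_{j+1}Df(\hat p_j)\Pi_j+\bar\Pi_{j+1}Df(\hat p_j)\bar\Pi_j .$$

Since $\hat p_{j+1}-f(\hat p_j)\to0$, we have $L_j-Df(\hat p_j)\to0$. For all $j$ beyond some $j_0$, the matrix $L_j$ is therefore invertible, $L_j\Pi_j=\Pi_{j+1}L_j$, and

$$|L_j\Pi_j|\le q^{-1/2}/4,\qquad|L_j^{-1}\bar\Pi_{j+1}|\le q^{1/2}/4 .$$

For $i,j\ge j_0$, define

$$\mathcal G(j,i)=\begin{cases}L_{j-1}\cdots L_{i+1}\Pi_{i+1},&i<j,\\-L_j^{-1}\cdots L_i^{-1}\bar\Pi_{i+1},&i\ge j.\end{cases}$$

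Then $|\mathcal G(j,i)|\le C_1q^{(i-j)/2}4^{-|j-i|}$. Whenever it converges absolutely, the series $e_j=\sum_{i\ge j_0}\mathcal G(j,i)w_i$ solves $e_{j+1}=L_je_j+w_j$.

Put $g_i(e)=f(X_i)-f(X_i-e)-L_ie$. On sequences with norm $\|e\|=\sup_{j\ge j_0}q^{j/2}|e_j|/b_j$, consider the map

$$(\mathcal Te)_j=\sum_{i\ge j_0}\mathcal G(j,i)[\epsilon_i+g_i(e_i)].$$

We have $\|\mathcal T0\|\le C_0C_1$. On the ball $\|e\|\le2C_0C_1$, the terms $e_i$ tend to zero uniformly. After increasing $j_0$, each $g_i$ thus has Lipschitz constant at most $1/(6C_1)$ on the relevant range.

Also $b_i\le2^{|i-j|}b_j$, so $\sum_i4^{-|j-i|}b_i\le3b_j$. Hence $\mathcal T$ maps the ball into itself and contracts distances by the factor $1/2$. Its fixed point satisfies

$$X_{j+1}-e_{j+1}=f(X_j-e_j).$$

Define $x(s)=\Phi_{s-j_0T}(X_{j_0}-e_{j_0})$. This is measurable, since $j_0$ can be chosen measurably and $e$ is a limit of iterates of $\mathcal T$. By (a.3) and the bound on $\|e\|$,

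$$|U(s)|\le Cb_{\lfloor s/T\rfloor}\quad\text{for all large }s.\tag{a.4}$$

In particular $x(s)$ approaches $\Lambda$, so it eventually solves the original equation. The bounds on $b_j$ now give (a).

(b) The differences $d_j=x(jT)-\tilde x(jT)$ satisfy $d_{j+1}=L_jd_j+w_j$ with $w_j=o(|d_j|)$. Moreover $u_j=q^{j/2}|d_j|=O(j)$. Solve the $\Pi$ component forward from a large date $j_1$, and the $\bar\Pi$ component backward from infinity. This gives, for a finite random $C'$,

$$u_j\le C'4^{-j}+\tfrac16\sum_{i\ge j_1}4^{-|j-i|}u_i,\qquad j\ge j_1 .$$

Put $c_l=\sum_{j\ge j_1}2^{-|l-j|}u_j<\infty$. Multiplying by $2^{-|l-j|}$ and summing over $j$ gives $c_l\le O(2^{-l})+c_l/2$. Hence $u_l\to0$, which proves (b).

(c) It suffices to treat bounded Lipschitz $g$, since these are uniformly dense. Fix $R>1$ and now take $T=S+2R$. Put

$$n=\lceil e^{s-R}\rceil,\qquad r=\log n,\qquad\rho=s-r=R+o(1),\qquad p=p(r).$$

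The point $p$ is $\mathcal F_{n-1}$-measurable. Use the starting point $p_n=\theta_n$.

On $\mathcal E$ we have $x(r)=\theta_n-n^{-1/2}U(r)$ with $U(r)=O_P(1)$. Since the flow is $C^1$,

$$\sqrt n\big(\Phi_v(\theta_n)-x(r+v)\big)=D\Phi_v(\theta_n)U(r)+o_P(1).$$

Add this to the expansion in Lemma A.2(b), and use $\theta_n-p\to0$. Uniformly for $v\in[0,T]$,

$$U(r+v)=J_p(v)\Big[U(r)+\int_0^vJ_p(w)^{-1}e^{w/2}\,dN_n(w)\Big]+o_P(1).\tag{a.5}$$

Use (a.5) at $v=T$ to eliminate $\bar\Pi(p)U(r)$. For $v<T$ this yields

$$U(r+v)=G_p(v,0)U(r)-G_p(v,T)U(r+T)+\int_0^TG_p(v,w)e^{w/2}\,dN_n(w)+o_P(1).\tag{a.6}$$

Restrict $v$ to $[\rho,\rho+S]$. The first two terms are then at most $Ce^{-\eta R}(|U(r)|+|U(r+T)|)$. By (a.4), with probability tending to one on $\mathcal E$, the sum in parentheses is dominated by a variable whose mean is bounded independently of $R$.

The integral in (a.6) is a Lipschitz functional of $N_n$, uniformly in $p$ for fixed $R$. We apply Lemma A.1(c), noting that $\mu_p$ is continuous in $p$. On $\mathcal E$, the conditional law of the integral given $\mathcal F_{n-1}$ is at bounded Lipschitz distance $o_P(1)$ from the law of

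$$\int_0^TG_p(v,w)\Sigma(\Phi_wp)^{1/2}dW(w).$$

This process differs from $\mathcal U_p(v)$ by

$$G_p(v,0)\,\mathcal U_p(0)-G_p(v,T)\,\mathcal U_p(T),$$

whose supremum over $[\rho,\rho+S]$ has $L_2$ norm at most $Ce^{-\eta R}$.

Next, $\mathcal U_p(\rho+\cdot)$ has the same law as $\mathcal U_{\Phi_\rho p}$. Lemma A.2(a) gives $\Phi_\rho p-p(s)=o_P(1)$ on $\mathcal E$. The law of $\mathcal U_p$ is continuous in $p$, by dominated convergence in (2.1) and the linear equation that $\mathcal U_p$ solves. Finally, $P(A\mid\mathcal F_{n-1})\to1_A$ in $L_1$, so $1_A$ may be taken outside the conditional expectation with an $o(1)$ error.

Together these facts give

$$\limsup_{s\to\infty}\big|E[1_A\{g(p(s),U(s+\cdot))-\bar g(p(s))\}]\big|\le Ce^{-\eta R},$$

with $C$ independent of $R$. Letting $R\to\infty$ proves (c).

(d) If $u'F(p)u=0$, then $u'G_p(0,w)=0$ for all $w\neq0$. Letting $w\to0$ from each side gives $u'\Pi(p)=u'\bar\Pi(p)=0$, so $u=0$. Now apply (c) to $g(p,U)=g_0(F(p)^{-1/2}U(0))$, with $g_0$ continuous and compactly supported.

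(e) Take every starting point to be $\theta^*$. The lemmas then involve second moments and Assumption B.3 only at $\theta^*$. Let $H=\nabla\Psi(\theta^*)$, and choose $T=\log q$ as in (a).

On $\mathcal E$ we have $\theta_t\to\theta^*$. The freezing argument of Lemma A.2(b), applied to the homogeneous part of (a.2), is then valid almost surely. It shows that the product of the matrices $I+a_tA_t$ over $q^j\le t<q^{j+1}$ tends to $e^{HT}$. The solution of (a.2) with zero initial value is bounded by $CR_j$, by Gronwall's inequality.

Thus $u_j=q^{j/2}|X_j-\theta^*|$ satisfies $u_{j+1}\le u_j/4+CR_j$ for large $j$. Together with Lemma A.2(a), this gives (a.4) for $x\equiv\theta^*$. Lemma A.2(b) gives (a.5) directly, and the rest of the proof is unchanged. ∎

**PROOF OF THEOREM 2.3:** Suppose such a path exists. The derivation of (a.5) uses only boundedness in probability of $U(r)$, and not nonresonance. It therefore holds on $A$ with $p=\theta^*$, for every $T$.

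Let the eigenvalue be $-1/2+i\omega$. Multiplying (a.5) by $u^*$ gives

$$\Big|\int_0^Te^{-i\omega w}e^{w/2}\,u^*dN_n(w)\Big|\le|u^*U(r)|+|u^*U(r+T)|+o_P(1).$$

By Lemma A.1(c), conditionally on $A$ the integral converges in law to a centered complex Gaussian variable with second absolute moment $Tu^*\Sigma(\theta^*)u$. These limits are not tight as $T\to\infty$. The right side is asymptotically bounded in probability uniformly in $T$, which is a contradiction. ∎

**PROOF OF COROLLARY 2.4:** The admissible zeros form a relatively open subset of the zero set of $\Psi$. They are therefore a countable union of compact sets, each of which is nonresonant. Partition $\mathcal E^*$ according to the first such set that contains $\theta_\infty$, and apply Theorem 2.2(c) on each piece. Since $p(s)\to\theta_\infty$, part (a) follows from (2.1). Part (b) follows by evaluating the integral.

For (c), the tangent space to the manifold lies in $\ker H$ and has dimension $d$. It therefore equals both $\ker H$ and the range of $\bar\Pi$, and $\bar\Pi H=0$.

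Let $\hat x(s)$ be a zero of $\Psi$ nearest to $x(s)$. Then $v=\Psi(x)=(H+o(1))(x-\hat x)$. The vector $x-\hat x$ is normal to the manifold, so $|H(x-\hat x)|$ is at least a fixed multiple of $|x-\hat x|$ for large $s$. It follows that $\bar\Pi v=o(|v|)$.

Since $\dot v=(H+o(1))v$, the vector $\Pi v$ satisfies $\frac d{ds}\Pi v=H\Pi v+o(|\Pi v|)$. Hence $v=O(e^{-(1/2+\eta')s})$ for some $\eta'>0$. Integrating $\dot x=v$ gives $x(s)-\theta_\infty=o(e^{-s/2})$. ∎

**PROOF OF COROLLARY 2.5:** Take the cutoff function equal to one near $B$. On $\Lambda$ we have $|D\Phi_{-s}|\le\exp(s\sup_B|\nabla\Psi|)$, so $\Lambda$ is nonresonant with $\Pi=0$.

The bound (a.3) holds whenever (1.1) eventually holds. It implies $\theta(s+v)-\Phi_v(\theta(s))\to0$ for each real $v$. On the stated event, the set of limit points of $\theta_t$ is thus an invariant subset of $B$, so $\mathcal E$ occurs. ∎

**PROOF OF PROPOSITION 2.6:** (a) Cover $B$ by finitely many closed balls in $O$. On each ball, Sobolev's inequality gives

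$$\sup|u|^2\le C\sum_{|\alpha|\le\ell}\int|\partial^\alpha u|^2d\theta.$$

Apply this to $u=E(\psi(Z_m,\cdot)\mid\mathcal F_0)-\Psi$ and take expectations.

(b) Let $\mu$ and $\mu_0$ be the law of $Z_m$ and its conditional law given $\mathcal F_0$. Let $b\le1$ be their total variation distance, so that $Eb=\beta_m$. Put $\bar\psi=\sup_B|\psi|$. The supremum in B.3 is at most

$$\int\bar\psi\,d|\mu_0-\mu|\le(2b)^{1-1/r}\Big(\int\bar\psi^r\,d(\mu_0+\mu)\Big)^{1/r}.$$

Hölder's inequality gives $\zeta_m\le C\beta_m^{1/2-1/r}$. ∎

**PROOF OF COROLLARY 3.1:** Assumption B.1 holds because $\{V_t\}$ is ergodic. For either algorithm, each component of each derivative of $\psi$ has the form $u(X,\theta)Y+v(X,\theta)$. The functions $u$ and $v$ are bounded and Lipschitz on the convex hull of the range of $X$, uniformly for $\theta$ in compact sets. This gives B.2 and the envelope bounds in Proposition 2.6(a).

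Let $(\hat Y,\hat X)=E(Z_0\mid V_{-m},\dots,V_m)$. Then

$$\|u(X)Y-u(\hat X)\hat Y\|_2\le C\nu_m+\|Y\|_4\|u(X)-u(\hat X)\|_4\le C\nu_m^{1/2},$$

and $\|v(X)-v(\hat X)\|_2\le C\nu_m$.

By Lemma 2.1 of McLeish (1975), conditioning a centered $L_r$ variable on a $\sigma$-field separated from it by $m$ dates leaves an $L_2$ norm of at most $C\alpha_m^{1/2-1/r}$, or $C\phi_m^{1-1/r}$, times its $L_r$ norm. The mixingale coefficients at lag $2m$ are therefore bounded, uniformly in $\theta$, by $C(\nu_m^{1/2}+\alpha_m^{1/2-1/r})$ or by $C(\nu_m^{1/2}+\phi_m^{1-1/r})$. These have size $-1/2$, so Proposition 2.6(a) applies.

For (3.1), $H=-c\nabla^2Q$. For (3.2), $H$ at a zero is block triangular, with diagonal blocks $-I$ and $-\Gamma^{-1}\nabla^2Q$. In both cases the eigenvalues are real, and conditions (a) and (b) follow. ∎

**PROOF OF COROLLARY 4.1:** The network satisfies C.2, which gives the first assertion. If $\sigma$ is analytic, then so is $Q$, because $X_t$ is bounded.

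Corollary 2.5 gives a bounded solution $x$ of the gradient equation with $\delta_t-x(\log t)\to0$. A bounded trajectory of an analytic gradient system converges to a critical point (Łojasiewicz, 1984). Hence $\delta_t\to\delta_\infty\in B$. Every $c\lambda_i$ is below $1/2$, and Corollary 2.4(a,b) gives the stated law. ∎
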